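# On the Number of Solver Calls Needed to Find All Strong-Weak Solutions in Bilevel Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $\alpha$-strong-weak model of a bilevel linear program (BLP), the follower breaks ties in the leader's favor with probability $\alpha$, and against the leader otherwise. Lagos and Prokopyev proved that this model stays strongly NP-hard for a fixed $\alpha\in(0,1)$ when optimal solutions for $\alpha=0$ and $\alpha=1$ are given. We determine how far this phenomenon extends. Consider a deterministic output-polynomial algorithm that reads the BLP and may call an exact solver for the same BLP at adaptively chosen values of $\alpha$. If the optimal value has $K\ge2$ linear pieces as a function of $\alpha$, then the classical dichotomic search finds optimal solutions for all $\alpha\in[0,1]$ with $2K-1$ calls, in $K$ rounds of at most two calls each. We show that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, both numbers are optimal in the worst case for every $K\ge 2$. No call can be saved, and polynomially many parallel calls do not save a round. The bounds hold even with a single leader's variable, and also for parametric 0–1 linear programs. Assuming only $\mathrm P\ne\mathrm{NP}$, we show that solving the model at any $k$ fixed rational values of $\alpha$ requires $k$ calls.

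**Keywords:** bilevel linear programs, computational complexity, strong-weak approach, parametric optimization, dichotomic search

## 1 Introduction

A bilevel linear program (BLP) describes a *leader*, who commits to a decision $x$, and a *follower*, who then solves a linear program (LP) that depends on $x$. We use the form without coupling constraints:

$$[\text{BLP}]:\quad \text{“}\min_{x\in\mathbb X}\text{”}\ c^\top x+d_1^\top y\quad\text{s.t.}\quad y\in\mathcal R(x):=\operatorname{argmax}\{d_2^\top y\mid A_2x+By\le b_2,\ y\ge0\},$$

where $\mathbb X=\{x\ge0\mid A_1x\le b_1\}$. The data are rational and have encoding length $L$. We assume that $\mathbb X$ is nonempty and bounded, and that the follower's feasible set is nonempty and bounded for each $x\in\mathbb X$.

The leader's cost depends on how ties in $\mathcal R(x)$ are broken. Its *optimistic* and *pessimistic* values are

$$f(x)=c^\top x+\min_{y\in\mathcal R(x)}d_1^\top y,\qquad f_p(x)=c^\top x+\max_{y\in\mathcal R(x)}d_1^\top y .$$

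The *strong-weak* model [4] weighs them by a cooperation *level* $\alpha\in[0,1]$:

$$[\alpha\text{-BLP}]:\qquad F(\alpha):=\min_{x\in\mathbb X}f_\alpha(x),\qquad f_\alpha(x):=\alpha f(x)+(1-\alpha)f_p(x).$$

BLPs are strongly NP-hard [9], and they are NP-hard even with one leader's variable [18]. Zare et al. [19] showed that an optimal solution for one of the levels $0$ and $1$ does not make the other level easy. Lagos and Prokopyev [13] showed that optimal solutions for both do not make any fixed $\alpha\in(0,1)$ easy.

In these results the solved levels are prescribed. A leader who is unsure of $\alpha$ would instead choose them, using the instance and the solutions found so far, and would want a *complete solution*: a finite subset of $\mathbb X$ that contains an optimal decision for every $\alpha\in[0,1]$. The function $F$ is concave and piecewise linear. We write $K$ for the number of its *pieces*, that is, the maximal intervals on which it is affine. How many levels must this leader solve?

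To make the question precise, consider a deterministic algorithm that receives all data of a BLP, but not $K$. It has access to a *solver*. A *call* names a rational level $\alpha$, and the solver answers with a rational optimal decision of $\alpha$-BLP for this same BLP. Calls are made in *rounds*, and all levels of a round are chosen before any of its answers is seen. The algorithm must work whichever optimal decisions are returned. It is *efficient* if its running time, excluding the solver's, is polynomial in $L$, $K$ and the length of the longest answer.

Our *main result* is the following.

**Theorem 1.**

*(i) Some efficient algorithm finds a complete solution of every BLP and, whenever $K\ge2$, makes at most $2K-1$ calls, in at most $K$ rounds of at most two calls each.*

*(ii) Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix $K\ge2$ and any efficient algorithm that finds a complete solution of every BLP. There are infinitely many BLPs with exactly $K$ pieces on which this algorithm, for some correct answers of the solver, makes at least $2K-1$ calls and uses at least $K$ rounds.*

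*(iii) If only the bound on calls is required in (ii), then the BLPs can be chosen with integer data bounded in absolute value by a function of $K$.*

Part (i) is, apart from bookkeeping, the dichotomic search of Eisner and Severance [7] and Aneja and Nair [1]; see [15] for recent extensions. The contribution is the matching lower bound. Its assumption holds unless the polynomial hierarchy collapses [11]. For prescribed levels, $\mathrm P\neq\mathrm{NP}$ is enough.

**Theorem 2.** *Fix rational levels $0\le\alpha_1<\dots<\alpha_k\le1$. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm finds optimal decisions for all $k$ levels of every BLP with fewer than $k$ calls, at whatever levels it makes them.*

The theorem of [13] rules out one strategy for the levels $0,\alpha,1$, namely calling $0$ and $1$. Theorem 2 rules out all strategies, for any set of levels. Theorem 1 needs a different kind of instance. If the $K$ optimal decisions could be read off from the data, as the two known solutions can in [13], then $K+1$ calls at the ends of the pieces would confirm them by concavity. We have to show that discovering the pieces and confirming them both take calls, and that these two costs add up.

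The earlier lower bounds that we know for such searches concern algorithms that see only the answers. Examples are geometric probing [5] and the approximation of Pareto curves [6]. They do not apply when the instance is given, because the instance determines $F$. For algorithms that see their input, the closest results concern student–teacher computations. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, an extra counterexample from a teacher increases the power of a polynomial-time student [12], and an extra round cannot be replaced by polynomially many parallel queries [10]. From this line of work we borrow the idea of attaching independent NP witnesses to the answers. The search problems there are designed for the separation. Here the teacher must return a global optimum at any requested level, and the bound must also account for $K-1$ calls that reveal no new solution.

Sections 2 and 3 prove Theorems 1 and 2. Section 4 treats BLPs with one leader's variable and 0–1 programs, and discusses the assumptions. Throughout, a *line* is an affine function of $\alpha$.

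## 2 Main result: proof of Theorem 1

Lemma 1 supplies the size bounds for part (i). The lower bound takes three steps. Lemma 2 builds a BLP in which certain lines are available to the leader only if certain formulas are satisfiable. Lemmas 3 and 4 show that reading such a BLP does not help an efficient algorithm. Lemma 5 proves the lower bound for algorithms that see only the answers.

**Lemma 1.** *$F$ is the minimum of finitely many lines $\alpha\mapsto f_\alpha(x)$, where each $x\in\mathbb X$ and the coefficients of its line have encoding length polynomial in $L$.*

*Proof.* Add slack variables to the follower's LP. An optimistic response is a lexicographic optimum for the objectives $d_2$ and $-d_1$. It is given by a feasible basis whose reduced costs satisfy the lexicographic optimality condition. This condition does not involve $x$, so the basis gives an optimistic response wherever it is feasible. The same holds for pessimistic responses.

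Hence $\mathbb X$ is covered by finitely many polytopes, one for each pair of such bases, on which $f$ and $f_p$ are both affine. The minimum of $f_\alpha$ over each polytope is attained at a vertex. Cramer's rule gives the size bounds. ■

We now construct the instances. Take $N$ objects, called *keys*. A *catalogue* assigns a line

$$\ell_T(\alpha)=g^\top o(T)+(1-\alpha)\,h^\top o(T)$$

to each set $T$ of keys. Here $g$ and $h\ge0$ are rational vectors, and $o(T)$ is the output vector of a given Boolean circuit on the indicator vector of $T$. Nonincreasing lines whose coefficients have a common denominator and are computable in polynomial time form a catalogue of polynomial size: let the circuit output the binary digits of the numerators.

Order the sets of keys in a fixed way, starting with $\emptyset$. For a set $S$ of keys, put

$$F_S(\alpha)=\min_{T\subseteq S}\ell_T(\alpha),$$

and let $O_S(\alpha)$ be the first set $T\subseteq S$ that attains this minimum.

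Attach to each key $i$ a CNF formula $\varphi_i$ in $n$ variables, and write $\Phi=(\varphi_i)_i$. Build a circuit $\Gamma$ of NAND gates whose inputs are a bit $\sigma_i$ and an assignment $a^i\in\{0,1\}^n$ for each key. It computes the set

$$T=\{i\mid \sigma_i=1\text{ and }a^i\text{ satisfies }\varphi_i\}\tag{1}$$

and outputs $o(T)$. Give the leader one variable for each input and each gate of $\Gamma$. Extend $g$ and $h$ by zeros outside the output gates, and let $M=3(\|g\|_1+\|h\|_1)$. The instance $\mathrm{BLP}(\Phi)$ is

$$
\begin{aligned}
\text{“}\min_x\text{”}\quad & g^\top x+M\sum_i u_i+v &&\text{(2a)}\\
\text{s.t.}\quad & x_k\ge1-x_i,\quad x_k\ge1-x_j,\quad x_k\le2-x_i-x_j\quad\text{for each gate }k=\mathrm{NAND}(i,j), &&\text{(2b)}\\
&0\le x_i\le1\quad\forall i, &&\text{(2c)}\\
&(u,v)\in\operatorname{argmax}\Big\{\sum_iu_i\ \Big|\ 0\le u_i\le x_i,\ u_i\le1-x_i\ \ \forall i,\ \ 0\le v\le h^\top x\Big\}. &&\text{(2d)}
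\end{aligned}
$$

The variables $u$ are the usual device for enforcing integrality [2]. The follower is indifferent to $v$. Therefore

$$f_\alpha(x)=g^\top x+(1-\alpha)h^\top x+M\Delta(x),\qquad \Delta(x):=\sum_i\min\{x_i,1-x_i\}.\tag{3}$$

The binary points of $\mathbb X$ are exactly the correct evaluations of $\Gamma$. Multiplying $g$ and $h$ by a common denominator makes all data integer and only rescales $F$.

We pass between decisions and sets of keys as follows. Given $x$, round its input coordinates, sending values above $1/2$ to $1$ and the others to $0$, and let $T(x)$ be the resulting set (1). Given a set $T$ and satisfying assignments for its formulas, let $x[T]$ be the evaluation of $\Gamma$ with $\sigma_i=1$ and these assignments for $i\in T$, and all other inputs zero. Both maps take polynomial time.

**Lemma 2.** *Let $S$ be the set of keys whose formulas are satisfiable. In $\mathrm{BLP}(\Phi)$, for all $\alpha\in[0,1]$:*

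*(a) $T(x)\subseteq S$ and $\ell_{T(x)}(\alpha)\le f_\alpha(x)$ for all $x\in\mathbb X$;*

*(b) $f_\alpha(x[T])=\ell_T(\alpha)$ for all $T\subseteq S$.*

*Consequently $F=F_S$, the decision $x[O_S(\alpha)]$ is a correct answer to the call $\alpha$, and every complete solution $D$ satisfies $\min_{x\in D}\ell_{T(x)}=F_S$.*

*Proof.* Part (b) follows from (3), and $T(x)\subseteq S$ follows from (1). Let $\hat x$ be the evaluation of $\Gamma$ on the rounded inputs of $x$, so that $f_\alpha(\hat x)=\ell_{T(x)}(\alpha)$.

We claim that $\|x-\hat x\|_\infty\le3\Delta(x)$. This is clear if $\Delta(x)\ge1/3$. Otherwise, rounding *all* coordinates of $x$ changes the slack of each inequality (2b) by less than $1$. By integrality the rounded vector satisfies (2b), so it equals $\hat x$, and the claim follows.

Thus the linear terms of (3) at $x$ and $\hat x$ differ by at most $M\Delta(x)$, which proves (a). The consequences are immediate from (a) and (b). ■

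Let $\mathcal C_n$ be the set of CNF formulas in $n$ variables with at most $n$ clauses of at most three literals each, encoded by strings of one common polynomial length. The next lemma is a standard use of the minimax theorem; compare [14].

**Lemma 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and let $s$ be a positive polynomial. For infinitely many $n$ there are distributions $P^+$ on the satisfiable and $P^-$ on the unsatisfiable formulas of $\mathcal C_n$ such that every circuit $C$ of size at most $s(n)$ satisfies*

$$\Pr_{\varphi\sim P^+}[C(\varphi)=1]-\Pr_{\psi\sim P^-}[C(\psi)=1]\le1/s(n).$$

*Proof.* Consider the zero-sum game in which one player picks a circuit $C$ of size at most $s(n)$, the other picks a satisfiable $\varphi$ and an unsatisfiable $\psi$, and the first receives $C(\varphi)-C(\psi)$. If the value is at most $1/s(n)$, then the marginals of an optimal strategy of the second player serve as $P^+$ and $P^-$.

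Otherwise, some random circuit accepts every satisfiable formula with a probability that exceeds that of every unsatisfiable formula by more than $1/s(n)$. By Hoeffding's inequality and a union bound, some sample of $O(s(n)^2\log|\mathcal C_n|)$ circuits estimates all these probabilities within $1/(3s(n))$. Comparing the sample average with a threshold then decides satisfiability on $\mathcal C_n$ with a circuit of polynomial size. If this happened for all large $n$, then padding would place 3SAT in $\mathrm{P/poly}$. ■

A *blind algorithm* for a catalogue is a randomized procedure, with no bound on its running time, that knows the catalogue but not the set $S$. It makes rounds of calls to $O_S$ and tries to output $F_S$.

**Lemma 4.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Let $\mathcal A$ be an efficient algorithm that finds complete solutions. Fix $\delta>0$, an integer $k$, and for each $n$ a catalogue of size polynomial in $n$. There is a polynomial $q$ such that, for infinitely many $n$, the $n$-th catalogue has a blind algorithm $\mathcal B$ that never makes more than $q(n)$ calls and has the following property. For each $S$ such that $F_S$ has at most $k$ pieces, with probability at least $1-\delta$:*

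*(a) $\mathcal B$ outputs $F_S$; and*

*(b) its numbers of calls and rounds equal those of some run of $\mathcal A$, with correct answers, on some $\mathrm{BLP}(\Phi)$ with formulas in $\mathcal C_n$ and with $F=F_S$.*

*Proof.* The instances $\mathrm{BLP}(\Phi)$ and the answers $x[T]$ have size polynomial in $n$. Hence a polynomial $q(n)$ bounds the running time of $\mathcal A$ on those instances that have at most $k$ pieces, when it receives correct answers of this form.

Fix $S$ as in the statement. Consider the following *experiment*. Its input is a tuple $\Phi$ of formulas from $\mathcal C_n$, together with satisfying assignments for the keys in $S$. The formulas outside $S$ may or may not be satisfiable.

1. Run $\mathcal A$ on $\mathrm{BLP}(\Phi)$ for at most $q(n)$ steps, answering each call $\alpha$ by $x[O_S(\alpha)]$.
2. If $\mathcal A$ returns a list $D$, output $\min_{x\in D}\ell_{T(x)}$. If it runs out of time, or makes a malformed call or output, output nothing.

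The experiment *fails* unless it outputs $F_S$ and its numbers of calls and rounds are as in (b). By Lemma 2, it never fails when all formulas outside $S$ are unsatisfiable.

Failure can be tested by a circuit of size polynomial in $n$, with a size bound that does not depend on $S$. Indeed, $F_S$ is described by at most $k$ lines. The map $O_S$ is constant on the interior of each piece of $F_S$, so it is a table with at most $2k+1$ entries and with breakpoints of polynomial length. The relevant pairs of numbers allowed by (b) form a table with at most $(q(n)+1)^2$ entries. We hard-wire these data, and the rest is a polynomial-time computation.

Let $s(n)$ be a polynomial that bounds both this circuit size and $N/\delta$. Take $n$, $P^+$ and $P^-$ from Lemma 3. The blind algorithm $\mathcal B$ draws *all* formulas independently from $P^+$ and finds the first satisfying assignment of each by exhaustive search. It then performs the experiment, obtaining $O_S(\alpha)$ from its own calls. This requires no knowledge of $S$.

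To bound its failure probability, we use a hybrid argument [8]. For the keys $i\notin S$, one at a time, draw $\varphi_i$ from $P^-$ instead of $P^+$. The experiment uses no assignment for such a key. Thus, once the other formulas and their assignments are fixed, the failure test is a circuit of size at most $s(n)$ whose only input is $\varphi_i$. By Lemma 3 and averaging, each replacement lowers the failure probability by at most $1/s(n)$. After the last replacement this probability is zero. So it was initially at most $N/s(n)\le\delta$. ■

It remains to design a catalogue that is hard for blind algorithms. Each new piece will be placed at a random position, on a scale too fine to be hit before the previous piece is known. This is in the spirit of the round-by-round lower bounds for parallel convex optimization [16].

Fix $K\ge2$ and $m\ge1$, and put

$$H=2^m,\qquad\theta=\frac1{8KH},\qquad w=\theta^K.$$

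For $r\in\{1,\dots,H\}^{K-1}$ let $\mu_j=\sum_{i\le j}r_i\theta^i$, and define

$$\lambda_j(\alpha)=-K\alpha+(K-j)(\alpha-\mu_j)\quad(1\le j<K),\qquad\lambda_K(\alpha)=-K\alpha,\qquad G=\min_j\lambda_j.$$

The line $\lambda_j$ has slope $-j$, and for $j<K$ it depends only on $r_1,\dots,r_j$. We have $\lambda_j(\alpha)-\lambda_{j+1}(\alpha)=\alpha-t_j$, where

$$t_j=\mu_j-(K-j-1)\,r_{j+1}\theta^{j+1}\quad(1\le j\le K-2),\qquad t_{K-1}=\mu_{K-1}.\tag{4}$$

Set $t_0=0$ and $t_K=1$. Since $KH\theta=1/8$, for $1\le j\le K-1$ we get

$$t_{j-1}\le\mu_j-\theta^j,\qquad t_j\ge\mu_j-\theta^j/8,\qquad t_{K-1}\le\mu_j+\theta^j/8,\qquad w\le\theta^j/32.\tag{5}$$

In particular $t_j-t_{j-1}\ge7\theta^j/8$ and $t_{K-1}<1/2$. So $G$ has exactly $K$ pieces, and $G=\lambda_j$ precisely on $[t_{j-1},t_j]$. Moreover, the *windows*

$$W_i=\{\alpha\in[0,1]\mid|\alpha-t_i|\le w\},\qquad i=0,\dots,K,$$

are pairwise disjoint. For each window define the line

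$$\kappa_i(\alpha)=G(t_i)-\tfrac w2-\big(i+\tfrac12\big)(\alpha-t_i).$$

The slopes of $G$ are at least $-i$ to the left of $t_i$ and at most $-(i+1)$ to its right. Hence $\kappa_i(\alpha)-G(\alpha)\ge(|\alpha-t_i|-w)/2$, and so

$$\kappa_i(t_i)<G(t_i),\qquad\kappa_i>G\ \text{ outside }W_i.\tag{6}$$

The keys are $e_0,\dots,e_K$ and the triples $(i,p,\beta)$ with $1\le i<K$, $1\le p\le m$ and $\beta\in\{0,1\}$. Let $T_j(r)$ consist of the triples with $i\le j$ for which $\beta$ is the $p$-th binary digit of $r_i-1$. Thus $T_0(r)=\emptyset$, and $T_j(r)$ spells out $r_1,\dots,r_j$. Write $S_r=T_{K-1}(r)$. The catalogue is

$$\ell_T=\begin{cases}\lambda_j&\text{if }T=T_j(r)\text{ for some }r\text{ and }1\le j<K,\\ \kappa_i&\text{if }T=S_r\cup\{e_i\}\text{ for some }r\text{ and }i,\\ \lambda_K&\text{otherwise.}\end{cases}\tag{7}$$

In each case $T$ determines the line. All coefficients are integer multiples of $w/2$, and for fixed $K$ the catalogue has size polynomial in $m$.

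We have $F_{S_r}=G$ and $F_{S_r\cup\{e_i\}}=\min\{G,\kappa_i\}$. Recall that ties are resolved in favor of $\emptyset$. This gives two facts.

- Every answer of $O_{S_r}$ is one of the sets $T_j(r)$, $0\le j<K$. We call $j$ its *depth*. An answer of depth $j\ge1$ occurs only at levels in $[t_{j-1},t_j]$.
- By (6), the maps $O_{S_r}$ and $O_{S_r\cup\{e_i\}}$ agree outside $W_i$, although $F_{S_r}\ne F_{S_r\cup\{e_i\}}$.

**Lemma 5.** *Let $8KQ\le H$ for a positive integer $Q$, and let $\delta=1/(4K+8)$. Suppose that a blind algorithm for (7) outputs $F_S$ with probability at least $1-\delta$ whenever $F_S$ has at most $K+1$ pieces. Then for some $r$ the following holds with probability at least $1/2$: the run on $S_r$ either makes more than $Q$ calls, or makes at least $2K-1$ calls and uses at least $K$ rounds.*

*Proof.* Define the *zones*

$$Z_1=\{\alpha:|\alpha-\mu_1|\le\theta/4\},\qquad Z_j=\{\alpha:|\alpha-\mu_j|\le\theta^j/4\}\cup W_{j-1}\quad(2\le j<K).$$

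By (5),

$$[t_j-w,\ t_{K-1}+w]\subseteq Z_j\qquad(1\le j<K).\tag{8}$$

Fix $r_1,\dots,r_{j-1}$. Changing $r_j$ moves $\mu_j$ by at least $\theta^j$. For $j\ge2$, by (4), it also moves $t_{j-1}$ by at least $\theta^j$. Each of the intervals that form $Z_j$ is shorter than $\theta^j$. Hence a given level lies in $Z_j$ for at most two values of $r_j$.

Draw $r$ uniformly at random, independently of the algorithm's random choices, and use the same random choices in all runs below. Let $V_j$ be the set of the first $Q$ levels called (all of them, if there are fewer) when the hidden set of keys is $T_{j-1}(r)$. Consider two events.

- $E_1$: the output is correct for $S_r$ and for all $K+1$ sets $S_r\cup\{e_i\}$. Its probability is at least $1-(K+2)\delta=3/4$.
- $E_2$: $V_j\cap Z_j=\emptyset$ for all $1\le j<K$. Since $V_j$ depends only on the random choices and on $r_1,\dots,r_{j-1}$, its probability is at least $1-2KQ/H\ge3/4$.

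Thus, for some fixed $r$, both events hold with probability at least $1/2$. Suppose that they hold, and that the run on $S_r$, which we call the *main run*, makes at most $Q$ calls.

*Every window is called.* If the main run made no call in $W_i$, then it would coincide with the run on $S_r\cup\{e_i\}$. The two outputs would be equal, contrary to $E_1$.

*No zone is called early.* For $1\le j<K$, let $\rho_j$ be the first round in which the main run receives an answer of depth at least $j$, with $\rho_j=\infty$ if there is none. All earlier answers are subsets of $T_{j-1}(r)\subseteq S_r$, so they are also the answers of $O_{T_{j-1}(r)}$. The calls of the main run up to and including round $\rho_j$ therefore belong to $V_j$. By $E_2$,

$$\text{no call of the main run in a round }\le\rho_j\text{ lies in }Z_j.\tag{9}$$

*Counting rounds.* The main run makes a call in $W_{K-1}$, which is contained in every zone by (8). By (9), each $\rho_j$ is finite, and this call comes after round $\rho_{K-1}$. For $j\le K-2$, an answer of depth at least $j+1$ occurs only at a level in $[t_j,t_{K-1}]\subseteq Z_j$. Hence $\rho_{j+1}>\rho_j$. It follows that $\rho_{K-1}\ge K-1$, so there are at least $K$ rounds.

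*Counting calls.* Let $2\le j\le K-1$. Some call in round $\rho_j$ receives an answer of depth at least $j$, so its level lies in $[t_{j-1},t_{K-1}]$. By (9) this level is outside $Z_j$. By (8) and $W_{j-1}\subseteq Z_j$, it lies in the open interval $(t_{j-1}+w,\ t_j-w)$. These $K-2$ intervals and the $K+1$ windows are pairwise disjoint, and each contains a call. This gives $2K-1$ calls. ■

We can now prove the main result.

*Proof of Theorem 1.* (i) By Lemma 1, we can compute from $L$, in polynomial time, a rational $\eta>0$ that is smaller than the distance between any two distinct numbers among $0$, $1$ and the crossing points of the lines of the pieces. A decision that is optimal at an interior point of a piece has the line of that piece, and we compute this line by linear programming. Number the pieces from left to right.

In the first round, call $\eta$ and $1-\eta$. This yields the lines of pieces $1$ and $K$. If they coincide, stop. Otherwise open a *task* for this pair.

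To process a task for pieces $i<j$, compute the crossing point $\tau$ of their lines and call $\tau+\eta$.

- If $j=i+1$, the answer has the line of piece $j$, and we close the task.
- If $j>i+1$, then $\tau$ lies strictly between pieces $i$ and $j$. So $\tau+\eta$ is interior to a piece $l$ with $i<l<j$, and we obtain its line. We replace the task by tasks for $(i,l)$ and $(l,j)$.

All pieces are found, with $K-2$ tasks replaced and $K-1$ tasks closed. The number of calls is $2+(2K-3)=2K-1$. Process the first task alone and then two tasks per round. This is possible because the number of open tasks stays even. The number of rounds is $2+(2K-4)/2=K$.

(ii) Apply Lemma 4 to the catalogues (7) with $m=n$, taking $k=K+1$ and $\delta=1/(4K+8)$. Among the infinitely many $n$ that it provides, all large ones satisfy $8Kq(n)\le2^n$. For these, apply Lemma 5 to $\mathcal B$ with $Q=q(n)$.

Since $\mathcal B$ never makes more than $Q$ calls, there is an $r$ such that, with probability at least $1/2$, its run on $S_r$ makes at least $2K-1$ calls and uses at least $K$ rounds. Property (b) of Lemma 4 holds with probability greater than $1/2$, so the two events intersect. Hence the given algorithm has a run with these numbers of calls and rounds on a BLP with $F=G$. This BLP has exactly $K$ pieces and at least $n$ variables.

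(iii) Repeat the argument with $Q=2K-2$ and $m=\lceil\log_2(16K^2)\rceil$. Both alternatives in Lemma 5 now give at least $2K-1$ calls. The catalogue does not depend on $n$, so the entries of (2), scaled to integers, are bounded by a function of $K$. ■

## 3 Prescribed levels: proof of Theorem 2

We turn an algorithm that saves one call into a rule for pruning the search tree of a satisfiability problem. Pruning arguments of this kind are familiar from the theory of membership comparable sets [3, 17].

*Proof of Theorem 2.* Suppose that an efficient algorithm $\mathcal A$ solves the $k$ levels with at most $k-1$ calls. Choose a rational $w>0$ such that the windows $W_i=[\alpha_i-w,\alpha_i+w]$ are pairwise disjoint. Put

$$\gamma_j(\alpha)=-\sum_{i\le j}(\alpha-\alpha_i)\quad(0\le j\le k),\qquad G=\min_j\gamma_j,\qquad\kappa_i(\alpha)=G(\alpha_i)-\tfrac w2-\big(i-\tfrac12\big)(\alpha-\alpha_i).$$

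The slopes of $G$ are at least $-(i-1)$ to the left of $\alpha_i$ and at most $-i$ to its right. As in (6), we get $\kappa_i(\alpha_i)<G(\alpha_i)$, and $\kappa_i>G$ outside $W_i$. Use the keys $1,\dots,k$ and $e_1,\dots,e_k$. Let $\ell_{\{j\}}=\gamma_j$, $\ell_{\{e_i\}}=\kappa_i$, and $\ell_T=\gamma_0$ for all other $T$. Write $S_0=\{1,\dots,k\}$.

Given CNF formulas $\psi_1,\dots,\psi_k$, attach $\psi_i$ to $e_i$ and a trivially true formula to each key in $S_0$. The resulting instance (2) has at most $2k+1$ pieces. Run $\mathcal A$ on it, answering each call $\alpha$ by $x[O_{S_0}(\alpha)]$, although this answer may be wrong. Stop $\mathcal A$ if it attempts a $k$-th call or exceeds its polynomial time bound for such instances. Some window $W_i$ contains no answered call.

Suppose that $\psi_i$ is the only satisfiable formula among the $k$. Then $F=\min\{G,\kappa_i\}$, so all answers were correct and $\mathcal A$ was not stopped. By Lemma 2, its decision $x$ for $\alpha_i$ satisfies $\ell_{T(x)}(\alpha_i)<G(\alpha_i)$. Hence $T(x)=\{e_i\}$, and the rounded inputs of $x$ contain a satisfying assignment of $\psi_i$.

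Thus, in polynomial time, we either satisfy $\psi_i$ or learn that it is not the only satisfiable formula of the $k$. In the second case, deleting $\psi_i$ does not change whether at least one of them is satisfiable.

To decide a formula $\psi$, start with the list $(\psi)$. For each variable in turn, replace every listed formula by its two restrictions. Then apply the test above to $k$ listed formulas at a time, until fewer than $k$ remain. If a test finds a satisfying assignment, then $\psi$ is satisfiable. Otherwise the final list consists of constant formulas, and one of them is true exactly when $\psi$ is satisfiable. This takes $O(k)$ tests per variable, so $\mathrm P=\mathrm{NP}$. ■

## 4 Concluding remarks

The lower bounds use the form of the instances only through Lemma 2. This allows two extensions. The second uses the ternary decoding of Sugishita and Carvalho [18].

**Corollary 1.** *Theorem 1(ii) and Theorem 2 remain true, under their respective assumptions, for algorithms that handle only (a) 0–1 linear programs with objective $g^\top x+(1-\alpha)h^\top x$, or only (b) BLPs with a single leader's variable.*

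*Proof.* (a) Minimize $g^\top x+(1-\alpha)h^\top x$ over the binary solutions of (2b). Lemma 2 holds with $\hat x=x$.

(b) Let the leader choose only $\xi_0\in[0,1]$. For the inputs $i=1,2,\dots$ of $\Gamma$, define

$$y_i=\min\{2,\,3-3\xi_{i-1}\},\qquad x_i=\min\{1,\,2-y_i\},\qquad\xi_i=3\xi_{i-1}-2x_i.$$

Then define $x_k=\min\{1,2-x_i-x_j\}$ for each gate $k=\mathrm{NAND}(i,j)$, and finally $u_i=\min\{x_i,1-x_i\}$ for all $i$. By induction $\xi_i\in[0,1]$, all these numbers are nonnegative, and $x$ satisfies (2b)–(2c). Every binary solution of (2b) is obtained by taking $\xi_0=\sum_i2x_i3^{-i}$, where the sum is over the inputs.

List the defined variables in order as $z_1,z_2,\dots$, and denote their values by $z^*$. Each is the minimum of one or two affine functions of $\xi_0$ and earlier variables, whose coefficients have absolute sum at most $5$. Let the follower maximize $\sum_j20^{-j}z_j$ subject to $z\ge0$, to each $z_j$ being at most its affine functions, and to $0\le v\le h^\top x$. This feasible set is bounded, and it contains $z^*$ with $v=0$.

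For a feasible $z$, let $s_j\ge0$ be the amount by which $z_j$ falls below the minimum of its functions. Induction gives $|z_j-z_j^*+s_j|\le\sum_{i<j}5^{j-i}s_i$. Therefore

$$\sum_j20^{-j}(z_j-z_j^*)\le\sum_i20^{-i}s_i\Big(-1+\sum_{d\ge1}4^{-d}\Big)=-\frac23\sum_i20^{-i}s_i .$$

So every optimal response has $z=z^*$, with $v$ arbitrary in $[0,h^\top x]$. With the objective (2a), the leader's cost is again (3). Lemma 2 holds once we translate between $\xi_0$ and $x$, which takes polynomial time. ■

Part (a) says that the method of [1] is worst-case optimal among efficient weighted-sum methods for biobjective 0–1 programs, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Lemma 4 runs $\mathcal A$ inside a circuit, so Theorem 1(ii) also covers algorithms that receive polynomial advice. For these the assumption is necessary. By Lemma 1, $\alpha$-BLP has optimal decisions of polynomial length, and their costs can be computed by linear programming. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the solver can therefore be simulated. Thus, for algorithms with advice, the worst-case number of calls is either $0$ or $2K-1$.

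Two restrictions should be kept in mind. As in [13], all side information concerns the same BLP, so our bounds do not cover calls on instances with added constraints or other objectives. Also, the bound on rounds uses exponentially short pieces. If all pieces were known to have at least inverse polynomial length, then one round of calls on a grid would suffice.

We leave open whether Theorem 1(ii) follows from $\mathrm P\ne\mathrm{NP}$ alone, and what the exact bounds are for several followers, each with its own cooperation level.
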